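# LOWER BOUNDS FOR NONCONVEX MOMENTUM: STATE-DEPENDENT NOISE AND POINTWISE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gradient error can be weakly dependent at every fixed point and still act as a persistent force along the optimization trajectory. We study smooth objectives with centered, Lipschitz, stationary causal noise fields whose dependence is controlled pointwise in $L^p$, $p>2$, with decay exponent $a>1$. In fixed dimension $d$, ordinary momentum with the best constant step $\alpha\le(1-\beta)/(8L)$ has worst-case expected average squared gradient of order
$$T^{-\min\{1/2,\ (2a-1)p/(p+2d)\}}.$$
This order is exact under near-epoch dependence, and exact up to one logarithm under innovation coupling. The hard field may depend on the horizon and the tuning. Thus the root-$T$ guarantee known for additive causal noise extends to these fields if and only if $a\ge 3/4+d/(2p)$. For fixed laws and a fixed admissible step, the worst-case noise floor is $O(\alpha)$ when $a>1/2+d/p$ and infinite when $a<1/2+d/p$. When the dimension is unrestricted, no randomized first-order algorithm beats order $1/\log T$ over these classes, and momentum with a small step attains that order.

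## 1 INTRODUCTION

Stochastic gradient descent with momentum (SGDM; Polyak, 1964) is often run on dependent data. The gradient error then depends on both the data history and the current iterate. For additive causal errors, Anonymous (2027) proves $T^{-1/2}$ stationarity by a martingale–coboundary correction. The guarantee is dimension-free and covers coupling coefficients of order $k^{-a}$, $a>3/2$. That paper closes by proposing an extension to state-dependent nonmartingale fields. Does the guarantee survive if the same dependence condition holds at every point, uniformly over points? We show that the answer is governed by the ratio of dimension to moment order.

Other analyses avoid this question through their noise models. Koloskova et al. (2023) treat additive linearly correlated noise. Wu (2026) allows moments to grow with the iterate but retains martingale differences. Lee et al. (2026) study state-dependent SGDM noise with iid data and strong convexity. Li & Wu (2026) allow causal data in least squares, where persistence can destroy stationary moments.

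A second line of work uses assumptions that remain effective at an adaptively chosen point. Examples are distributional mixing (Alacaoglu & Lyu, 2022; Even, 2023) and conditional L-mixing of the data stream (Chau et al., 2021). Pointwise conditions on random fields appear in the L-mixing theory of Gerencsér (1989), which assumes moments of every order. We know of no earlier matching stationarity bounds for pointwise dependence at a finite moment order.

**Contributions.** All results concern Lipschitz noise fields with $p>2$ and $a>1$. Results for SGDM use the stepsize region (2).

**Main result: a dimension term with a matching lower bound.** State dependence adds a term of order $T^{1-2a}(L\alpha T)^{2d/p}\delta^{-2/p}$ at failure probability $\delta$, with extra logarithms at one critical exponent (Theorem 2.1). A quadratic objective with a bounded gradient field attains this term, losing one logarithm under innovation coupling (Theorem 2.2). Corollary 2.3 gives the best-tuned rate.

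**Extension 1: fixed laws.** If $a<1/2+d/p$, then for each admissible tuning a fixed noise law can make the long-run average squared gradient arbitrarily large, almost surely (Theorem 3.1).

**Extension 2: all first-order algorithms.** In dimension polynomial in $T$, every randomized algorithm is limited to order $1/\log T$ (Theorem 4.1). This is the exact dimension-free order. With iid noise, the dimension-free rate is polynomial (Arjevani et al., 2023).

**Related techniques.** Windows of length $1/(L\alpha)$ follow Koloskova et al. (2023), and the virtual iterate follows Anonymous (2027). Our covering step is a Kolmogorov-type continuity argument. Theorem 4.1 uses the chain function, random rotation and soft projection of Carmon et al. (2020). The gap between pointwise and adaptive accuracy is familiar from stochastic convex optimization (Feldman, 2016; Amir et al., 2021). The new constructions are the moving force of Appendix B and the interpolation between two chains in Appendix D.

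Table 1: Stationarity orders for smooth objectives, with problem constants fixed.

| Result | Algorithm / noise | Conclusion |
|---|---|---|
| Anonymous (2027), Cor. 3.2 | SGDM; state-dependent martingale | $O(T^{-1/2})$ |
| Anonymous (2027), Thm. 4.2 | SGDM; additive causal, $a>3/2$ | $O(T^{-1/2})$ |
| Corollary 2.3 | Tuned SGDM; causal field, fixed $d$ | $T^{-\min\{1/2,(2a-1)p/(p+2d)\}}$, within one logarithm |
| Theorem 4.1 | Best first-order method; causal field, unrestricted $d$ | $\Theta(1/\log T)$ |

## 2 SETTING AND MATCHING BOUNDS IN FIXED DIMENSION

Let $F:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient. The initial point $x_1$ is deterministic, and $F(x_1)-\inf F\le\Delta$. SGDM is
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\quad x_{t+1}=x_t-\alpha m_t,\quad m_0=0,\quad g_t=\nabla F(x_t)+\xi_t(x_t). \tag{1}$$
For $0\le\beta<1$, we keep the criterion and stepsize region of Anonymous (2027):
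$$A_T=\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2,\qquad \kappa=\frac{\beta}{1-\beta},\qquad 0<\alpha\le\frac{1-\beta}{8L}. \tag{2}$$

A *noise field* is a jointly measurable function $\xi_t(x)=\Xi(x;\ldots,\varepsilon_{t-1},\varepsilon_t)$ of iid innovations. We require that $\xi_t(x)$ be centered and in $L^p$ for each $x$, and that every realization of $\xi_t(\cdot)$ be $L$-Lipschitz.

Let $\xi_k^*$ be obtained by resampling $\varepsilon_0$. Let $\xi_t^{(m)}$ be obtained by integrating out all innovations before time $t-m+1$, so that $\xi_t^{(0)}=0$. Put
$$\delta_p(k)=\sup_x\|\xi_k(x)-\xi_k^*(x)\|_p,\qquad \gamma_p(m)=\sup_x\|\xi_0(x)-\xi_0^{(m)}(x)\|_p.$$
For $p>2$, $a>1$ and $\nu>0$, the coupling condition (Wu, 2005) and the near-epoch condition are
$$\delta_p(k)\le\nu(k+1)^{-a}\quad(k\ge0), \tag{C}$$
$$\gamma_p(m)\le\nu(m+1)^{1/2-a}\quad(m\ge0). \tag{N}$$
Condition (C) implies (N) with $\nu$ replaced by $C_{p,a}\nu$ (Appendix A.2). For $a>3/2$, it also gives the square-tail condition of Anonymous (2027) at every $x$. The martingale–coboundary decomposition then exists at each point, with uniform $L^p$ bounds.

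Write
$$K=L\alpha T,\qquad \theta=\frac12+\frac dp-a.$$
Unless stated otherwise, the positive constants $c,C$ depend only on $p,a,d$.

**Theorem 2.1** (Pointwise-dependence bound). *Assume (2), either (C) or (N), $K\ge1$ and $\theta\ne0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\boxed{A_T\le C\left\{\frac{\Delta}{\alpha T}+\nu^2\delta^{-2/p}\Big[L\alpha+T^{1-2a}K^{2d/p}\Big]\right\}.} \tag{3}$$
*The same bound without $\delta^{-2/p}$ holds for $\mathbb EA_T$. If $\theta=0$, both bounds hold with the last term multiplied by $\log^{2+4d/p}(2K)$.*

The last term in brackets equals $(L\alpha)^{2a-1}K^{2\theta}$. For $\theta<0$ it is at most $L\alpha$. For $\theta>0$ it grows with the horizon at a fixed step. This growth occurs even on a quadratic started at its minimizer.

**Theorem 2.2** (Momentum-uniform lower bound). *Assume (2), $K\ge3$ and $0<\delta\le1/48$. There are $\mu\in(0,L]$ and a noise field satisfying (N) such that, for $F(x)=\mu\|x\|^2/2$ and $x_1=0$,*
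$$\Pr\left\{A_T\ge c\,\nu^2\,T^{1-2a}K^{2d/p}\delta^{-2/p}\right\}\ge\delta. \tag{4}$$
*The same holds under (C), with the threshold divided by $\log(T/\delta)$. In both cases the field is bounded and is the gradient of a smooth function. The instance may depend on $T,\delta,\alpha,\beta$.*

This matches the last term of (3) in horizon, confidence and stepsize. The other two terms are sharp in expectation. Let $\mathcal W_T(\alpha,\beta)$ be the supremum of $\mathbb EA_T$ over objectives and fields on $\mathbb R^d$ satisfying (N).

**Corollary 2.3** (Worst-case and best-tuned rates). *Under (2), for $K\ge3$ and $\theta\neq0$,*
$$\mathcal W_T(\alpha,\beta)\asymp\frac{\Delta}{\alpha T}+L\alpha\nu^2+\nu^2T^{1-2a}K^{2d/p}. \tag{5}$$
*For any $\theta$ and fixed $L,\Delta,\nu>0$, the infimum over (2) satisfies, as $T\to\infty$,*
$$\inf_{\alpha,\beta}\mathcal W_T(\alpha,\beta)\asymp T^{-r},\qquad r=\min\left\{\frac12,\frac{(2a-1)p}{p+2d}\right\}. \tag{6}$$
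*Over the class (C), the corresponding value lies between constant multiples of $T^{-r}/\log T$ and $T^{-r}$. For either class, order $T^{-1/2}$ is attainable if and only if $a\ge3/4+d/(2p)$.*

For example, take $p=4$, $a=2$ and $\alpha=a_0/\sqrt T$. Additive noise gives $T^{-1/2}$ in every dimension. For fields, this rate holds exactly when $d\le10$. When $d\ge13$, the worst-case value at this step diverges.

**Why dimension enters.** A Lipschitz force of size $h$ needs a region of radius about $h/L$. During the run it can carry the iterate a distance $\alpha Th$, which is $K$ such radii. The force can therefore occupy any of about $K^d$ locations. A fixed point rarely sees it, while the iterate sees it throughout its journey. The force must first collect the iterate from a deterministic starting point, so it begins weakly and grows as its possible locations separate. Appendices A and B give the proofs.

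## 3 FIXED LAWS: A THRESHOLD FOR THE NOISE FLOOR

The field in Theorem 2.2 varies with the horizon. Repeated excursions produce the same instability under one law.

**Theorem 3.1** (Noise-floor threshold). *Fix $\alpha,\beta$ satisfying (2).*

*(i) If $a>1/2+d/p$, every instance satisfying (C) or (N) has $\limsup_{T\to\infty}\mathbb EA_T\le CL\alpha\nu^2$.*

*(ii) If $a<1/2+d/p$, then for every $M$ there are a strongly convex $L$-smooth quadratic and a field satisfying (C) such that $\liminf_{T\to\infty}A_T\ge M$ almost surely.*

In case (ii), no bound in terms of $L,\nu,p,a,d,\alpha,\beta$ controls the noise floor, however small the step. Appendix C proves the result.

## 4 UNRESTRICTED DIMENSION: A BOUND FOR ALL ALGORITHMS

The exponent in (6) tends to zero as $d$ grows. No change of algorithm restores a dimension-free polynomial rate.

A *first-order algorithm* chooses each $x_t$ as a measurable function of $g_1,\dots,g_{t-1}$ and a seed independent of the innovations. After $T$ queries it outputs $x_{T+1}$. In this section $F(0)-\inf F\le\Delta$, and constants depend only on $p,a$.

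**Theorem 4.1** (Dimension-free minimax order).

*(i) Let $\Delta>0$, $T\ge C(1+\sqrt{L\Delta}/\nu)$ and $d\ge T^C$. For every first-order algorithm there are an $L$-smooth objective and a gradient noise field satisfying (C) and (N) such that*
$$\Pr\left\{\min_{t\le T+1}\|\nabla F(x_t)\|^2\ge\frac{cL\Delta}{\log T}\right\}\ge1-\frac2T. \tag{7}$$

*(ii) In every dimension, under (C) or (N), SGDM started at zero with $\alpha=\log T/(8LT)$, $T\ge2$, and any $\beta$ satisfying (2) has*
$$\mathbb EA_T\le\frac{32L\Delta}{\log T}+\frac{C\nu^2\log^2T}{\sqrt T}. \tag{8}$$

For fixed $L,\Delta,\nu$ and small $\epsilon$, reaching expected squared gradient $\epsilon^2$ therefore takes $\exp\{\Theta(L\Delta/\epsilon^2)\}$ queries in the worst case. This holds for every finite $p>2$ and $a>1$.

**Why the rate is logarithmic.** The objective is a chain with $k\asymp\log T$ hidden directions. The oracle imitates a second chain whose directions are tilted by angles that double from one link to the next. The first tilt is small enough to pass as noise, and the last is a right angle. At any fixed point, the oracle is nearly exact in $L^p$. At the queried points, with high probability, it returns exactly the gradients of the wrong chain. Appendix D gives the proof.

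## 5 DISCUSSION

A martingale–coboundary decomposition at every point does not suffice for the additive root-$T$ guarantee. The adaptive iterate searches through space, and a $p$th moment controls that search only at the price $K^{2d/p}$. A dimension-free polynomial guarantee therefore needs an additional assumption, such as a mixing condition that remains valid at adaptive points. Our lower bounds make no claim about those smaller classes.

We leave open the logarithmic gap under (C), the noise floor at $a=1/2+d/p$, and the best rate over all algorithms in fixed dimension.

## A POINTWISE DEPENDENCE: WINDOWED DESCENT AND COVERING

### A.1 A deterministic inequality

Write $G_t=\nabla F(x_t)$ and $e_t=g_t-G_t$. For $t\le0$, set $G_t=e_t=0$ and $x_t=x_1$. For a sequence $u$, let
$$|u|=\Big(\frac1T\sum_{t=1}^T\|u_t\|^2\Big)^{1/2},\qquad(\mathsf Mu)_t=(1-\beta)\sum_{j\ge0}\beta^ju_{t-j}.$$
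On sequences vanishing for $t\le0$, delays and their convex combinations are contractions for $|\cdot|$. In particular, $\mathsf M$ is a contraction. Put $b=\sqrt{\Delta/(\alpha T)}$ and, for an integer $n\ge1$,
$$B_t=\max_{1\le j\le n}\Big\|\frac1n\sum_{i=0}^{j-1}e_{t-i}\Big\|,\qquad D_t=\max_{0\le j\le n}\|x_t-x_{t-j}\|,\qquad X=|G|+|B|.$$

**Lemma A.1** (Windowed descent). *Under (2) and $L\alpha n\le1/8$, arbitrary errors satisfy*
$$|D|\le\alpha nX,\qquad|G|\le\sqrt2\,b+4|B|.$$

*Proof.* Let $\bar G_t=n^{-1}\sum_{i<n}\|G_{t-i}\|$. Since $m=\mathsf M(G+e)$, we have $D_t\le\alpha n[\mathsf M(\bar G+B)]_{t-1}$. This gives the first bound.

For the second, define
$$\bar e_t=\frac1n\sum_{i=0}^{n-1}e_{t-i},\qquad r_t=\frac1n\sum_{j=1}^{n-1}\sum_{i=0}^{j-1}e_{t-i},\qquad h=G+\bar e.$$
Then $e_t=\bar e_t+r_t-r_{t-1}$, $\|\bar e_t\|\le B_t$ and $\|r_t\|\le nB_t$. The iterate $w_t=x_t-\alpha\kappa m_{t-1}+\alpha r_{t-1}$ satisfies $w_1=x_1$ and $w_{t+1}=w_t-\alpha h_t$.

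The identity $\kappa\{(\mathsf Mr)_t-(\mathsf Mr)_{t-1}\}=r_t-(\mathsf Mr)_t$ gives
$$w_t-x_t=-\alpha\kappa(\mathsf Mh)_{t-1}+\alpha(\mathsf Mr)_{t-1}.$$
Since $L\alpha\kappa\le1/8$, it follows that $|\nabla F(w)-h|\le|h|/8+2|B|$. Summing the descent lemma along $w$, with $L\alpha/2\le1/16$, yields
$$b^2\ge\Big(1-\frac18-\frac1{16}\Big)|h|^2-2|h||B|\ge\frac12|h|^2-4|B|^2.$$
Hence $|G|\le|h|+|B|\le\sqrt2\,b+4|B|$. □

### A.2 Two probability estimates

Hilbert-valued martingale differences satisfy the dimension-free inequality (Pinelis, 1994)
$$\Big\|\max_j\Big\|\sum_{i\le j}Y_i\Big\|\Big\|_p\le C_p\Big(\sum_i\|Y_i\|_p^2\Big)^{1/2}. \tag{9}$$
The variables $\xi_0^{(k+1)}(x)-\xi_0^{(k)}(x)$ are martingale differences in $k$, with norms at most $\delta_p(k)$. Summing over $k\ge m$ shows that (C) implies (N), up to a factor $C_{p,a}$. It therefore suffices to prove upper bounds under (N).

**Lemma A.2** (Deterministic query points). *Under (N), for deterministic $z_1,\dots,z_n$,*
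$$\Big\|\max_{j\le n}\Big\|\sum_{i=1}^j\xi_i(z_i)\Big\|\Big\|_p\le C_{p,a}\,\nu\sqrt n.$$

*Proof.* Expand $\xi=\xi^{(1)}+\sum_{l\ge1}(\xi^{(2^l)}-\xi^{(2^{l-1})})$ in $L^p$. At level $l\ge0$, the terms are centered and have norm at most $C\nu2^{l(1/2-a)}$. They are independent within each residue class of time modulo $2^l$.

If $2^l\le n$, apply (9) to each class. Otherwise use the triangle inequality. In both cases the level contributes at most $C\nu\sqrt n\,2^{l(1-a)}$, which is summable because $a>1$. □

Write $\|Z\|_{q,\infty}=\sup_{s>0}s\Pr(|Z|>s)^{1/q}$. For $q>1$ we use the standard inequality
$$\Big\|\sum_iZ_i\Big\|_{q,\infty}\le\frac q{q-1}\sum_i\|Z_i\|_{q,\infty}. \tag{10}$$

**Lemma A.3** (Linear envelope). *Let $W\ge0$ be a $2L$-Lipschitz random function on $\mathbb R^d$ with $\sup_x\|W(x)\|_p\le v$. Let $y$ be independent of $W$, and let $0<\lambda\le1$. Then $S=\sup_x\{W(x)-\lambda L\|x-y\|\}$ satisfies $\|S\|_{p,\infty}\le C\lambda^{-d/p}v$.*

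*Proof.* Condition on $y$. If $S>s$, some $x$ has $W(x)>s+\lambda L\|x-y\|$. Choose $i\ge0$ such that $h=2^is$ satisfies $h<W(x)\le2h$. Then $\|x-y\|\le2h/(\lambda L)$.

That ball has an $h/(4L)$-net with at most $(17/\lambda)^d$ points. At one of them, $W>h/2$. Markov's inequality gives
$$\Pr(S>s)\le(17/\lambda)^d\sum_{i\ge0}\Big(\frac{2v}{2^is}\Big)^p.\qquad\square$$

### A.3 Proof of Theorem 2.1

Take $n=\max\{1,\lfloor(20L\alpha)^{-1}\rfloor\}$. Then $1/40\le L\alpha n\le1/8$, and $L\alpha n\le1/20$ if $n>1$. For a field sequence $\zeta$, put
$$\mathsf W_t[\zeta](x)=\max_{1\le j\le n}\Big\|\frac1n\sum_{i=0}^{j-1}\zeta_{t-i}(x)\Big\|,\qquad Z_t=\mathsf W_t[\xi](x_t).$$
The Lipschitz property gives $B_t\le Z_t+LD_t\mathbf 1_{\{n>1\}}$. By Lemma A.1, $X\le\sqrt2\,b+5|Z|+X/4$, so
$$X\le2b+7|Z|. \tag{11}$$

Let $J$ be the least integer with $2^Jn\ge T$. Since $K\ge1$, we have $J\ge3$ and $2^Jn<2T$. Write $\xi=\sum_{j=0}^J\zeta^j$, where
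$$\zeta^0=\xi^{(n)},\qquad\zeta^j=\xi^{(2^jn)}-\xi^{(2^{j-1}n)}\ \ (0<j<J),\qquad\zeta^J=\xi-\xi^{(2^{J-1}n)}.$$
Each $\mathsf W_t[\zeta^j]$ is $2L$-Lipschitz. Its pointwise $L^p$ norm is at most
$$v_0=C\nu n^{-1/2},\qquad v_j=C\nu(2^jn)^{1/2-a}\quad(j\ge1).$$
The first bound uses Lemma A.2 and $\gamma_p(n)\le\nu n^{-1/2}$. The others use the triangle inequality.

The anchor $y_{t,j}=x_{t-2^{j+1}n}$ is independent of $\mathsf W_t[\zeta^j]$. For $j<J$ they involve disjoint innovations, and for $j=J$ the anchor is $x_1$. Put
$$\epsilon_j=(1+\min\{j,J-j\})^{-2},\qquad\lambda_j=2^{-j}\epsilon_j/14,$$
so that $\sum_j\epsilon_j\le4$. Lemma A.3 gives
$$Z_t\le\sum_{j=0}^J\{S_{t,j}+\lambda_jL\|x_t-y_{t,j}\|\},\qquad\|S_{t,j}\|_{p,\infty}\le C\lambda_j^{-d/p}v_j.$$
Also $|x-y_{\cdot,j}|\le2^{j+1}|D|\le2^{j+1}\alpha nX$. Hence $|Z|\le\sum_j|S_{\cdot,j}|+X/14$, and (11) becomes
$$\sqrt{A_T}\le X\le4b+14\sum_j|S_{\cdot,j}|.$$

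Apply (10) with $q=p/2$ to the time average of $S_{t,j}^2$, and then with $q=p$ to the sum over $j$. This gives
$$\Big\|\sum_j|S_{\cdot,j}|\Big\|_{p,\infty}\le C\nu\Big\{n^{-1/2}+n^{1/2-a}\sum_{j=1}^J2^{j\theta}\epsilon_j^{-d/p}\Big\}.$$
The last sum is at most $C$ if $\theta<0$, at most $C(T/n)^\theta$ if $\theta>0$, and at most $CJ^{1+2d/p}$ if $\theta=0$. Substituting $n\asymp1/(L\alpha)$ proves the probability bounds. Integrating the tail proves the expectation bounds, since $p>2$. □

## B A MOVING FORCE ON A QUADRATIC

### B.1 Paths and local forces

Put $N=\lfloor T/2\rfloor$, $R=L\alpha N$, $\mu=1/(\alpha N)$ and $q=2+d/p$. Then $R\ge1$, $R\asymp K$ and $\mu\le L$. The force scale $h>0$ is chosen in Appendix B.3. Define $\phi(u)=\alpha Nh(u_+/N)^q$. For integers $0\le u<N$, let
$$f(u)=\mu\phi(u)+\alpha^{-1}\big\{\phi(u+1)-\phi(u)+\kappa[\phi(u+1)-2\phi(u)+\phi(u-1)]\big\}.$$
On $F(x)=\mu\|x\|^2/2$, recursion (1) reads
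$$x_{t+1}-x_t=\beta(x_t-x_{t-1})-\alpha(1-\beta)(\mu x_t+e_t). \tag{12}$$
Suppose the iterate is at rest at zero at time $s$. By substitution, the errors $e_{s+u}=-f(u)U$ produce $x_{s+u}=\phi(u)U$ for $0\le u\le N$, for any vector $U$.

Let $y_u=\max\{(u+1)/N,1/R\}\le1$. Since $\kappa/N\le1/(8R)\le y_u$, bounding $\phi'$ and $\phi''$ gives
$$0<f(u)\le Chy_u^{q-1}.$$

Let $\Lambda$ be a maximal $1/R$-separated subset of $\{1/2\le\|U\|\le1\}$, so that $|\Lambda|\asymp R^d$. Fix a smooth function $\chi_0$, supported in the unit ball and equal to one on the ball of radius $1/2$. For $U\in\Lambda$, define
$$\psi_{u,U}(x)=-f(u)\nabla_x\Big[\langle U,x-\phi(u)U\rangle\,\chi_0\Big(\frac{x-\phi(u)U}{\rho_u}\Big)\Big],\qquad\rho_u=\frac{C_1hy_u^{q-1}}L.$$
For large enough $C_1$, this field is $L$-Lipschitz. It is bounded by $Chy_u^{q-1}$, and it equals $-f(u)U$ within distance $\rho_u/2$ of $\phi(u)U$.

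For fixed $x$ and $u$, at most $Cy_u^{-d}$ of the values $\psi_{u,U}(x)$ are nonzero. If $y_u=1/R$, this follows from $|\Lambda|\le CR^d$. Otherwise $u\ge1$ and $\phi(u)\ge\alpha Nh(y_u/2)^q$. The relevant $U$ then lie in a ball of radius $\rho_u/\phi(u)\le C/(Ry_u)$, and separation gives the count.

Since $(q-1)p\ge d$, we conclude that
$$\sup_x\sum_{u=0}^{N-1}\sum_{U\in\Lambda}\|\psi_{u,U}(x)\|^p\le CNh^p. \tag{13}$$

### B.2 A stationary selection rule

A *candidate* $c=(s,U,\varsigma)$ consists of a launch time $s\in\mathbb Z$, a vector $U\in\Lambda$ and a sign $\varsigma$. It is *live* at time $t$ if $0\le t-s<N$.

Let $\varepsilon_t$ have independent standard Gaussian coordinates $\varepsilon_t^{U,\varsigma,i}$, $1\le i\le N$. The scores
$$Y_c=N^{-1/2}\sum_{i=1}^N\varepsilon_{s-i}^{U,\varsigma,i}$$
use disjoint coordinates, so they are iid standard Gaussian.

Put $\lambda=8\delta\le1/6$ and $\omega=\lambda/(2N|\Lambda|)$. Choose $0<z_0<z_1$ with $\Pr(Y_c>z_0)=\omega$ and $\Pr(Y_c>z_1)=\omega/2$. The Gaussian hazard rate at $z\ge0$ is at most $1+z$, so $(z_1-z_0)(1+z_1)\ge\log2$. Also $z_1^2\le2\log(2/\omega)\le C\log(T/\delta)$.

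There is therefore a smooth $\chi:\mathbb R\to[0,1]$, zero below $z_0$ and one above $z_1$, with $\|\chi'\|_\infty\le C\sqrt{\log(T/\delta)}$. With sums and products over candidates live at $t$, define
$$w_{c,t}=\chi(Y_c)\prod_{c'\ne c}\{1-\chi(Y_{c'})\},\qquad\xi_t(x)=\sum_{c=(s,U,\varsigma)}\varsigma\,w_{c,t}\,\psi_{t-s,U}(x).$$
The weights are probabilities of disjoint outcomes of independent coin tosses, so they sum to at most one. Thus $\xi_t$ is an $L$-Lipschitz gradient field bounded by $Ch$. It is stationary, is centered by sign symmetry, and depends only on the last $2N$ innovations.

### B.3 Dependence coefficients

Fix $t,x$ and abbreviate $\psi_c=\psi_{t-s,U}(x)$. Let $I_c=\mathbf 1_{\{Y_c>z_0\}}$, and let $\mathcal N=\sum_cI_c$ over live candidates. Then $\mathcal N$ is binomial with mean $\lambda$.

Jensen's inequality and (13) give
$$\mathbb E\|\xi_t(x)\|^p\le\omega\sum_c\|\psi_c\|^p\le Ch^p\delta K^{-d}.$$
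Hence $\gamma_p(m)\le Ch(\delta/K^d)^{1/p}$ for $m<2N$, and $\gamma_p(m)=0$ afterwards. Condition (N) holds for
$$h=c\nu T^{1/2-a}(K^d/\delta)^{1/p}. \tag{14}$$

For (C) we use the Gaussian rotation argument (Pisier, 1986). Write $\xi_t(x)=\Phi(Y)$, and replace $\varepsilon_0$ by $\varepsilon_0\cos\tau+\varepsilon_0'\sin\tau$ for $0\le\tau\le\pi/2$. The interpolated sequence has the original law. The derivative of its time-zero entry is standard Gaussian and independent of the sequence.

Each score contains at most one coordinate of $\varepsilon_0$, with coefficient $N^{-1/2}$. Integration in $\tau$ and conditional Minkowski give
$$\|\xi_t(x)-\xi_t^*(x)\|_p\le CN^{-1/2}\Big\|\sum_{c'}\|\partial_{c'}\Phi(Y)\|\Big\|_p.$$
Since $|\partial_{c'}w_{c,t}|\le\|\chi'\|_\infty I_cI_{c'}$, the inner sum is at most $\|\chi'\|_\infty\mathcal N\sum_cI_c\|\psi_c\|$. By Hölder's inequality and independence,
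$$\mathbb E\Big(\mathcal N\sum_cI_c\|\psi_c\|\Big)^p\le\sum_c\|\psi_c\|^p\,\mathbb E(I_c\mathcal N^{2p-1})\le\omega\,\mathbb E(1+\mathcal N)^{2p-1}\sum_c\|\psi_c\|^p\le Ch^p\delta K^{-d}.$$
Thus
$$\delta_p(k)\le Ch\sqrt{\log(T/\delta)/T}\,(\delta/K^d)^{1/p}\quad\text{for }k<2N,$$
and $\delta_p(k)=0$ afterwards. Condition (C) holds when (14) is divided by $\sqrt{\log(T/\delta)}$, with $c$ small enough.

### B.4 Proof of Theorem 2.2

Consider the candidates launched in $(-N,2N]$. Let $\mathcal E$ be the event that one candidate $(s,U,+)$ with $1\le s\le N$ has score above $z_1$, while all the others have scores at most $z_0$. Then
$$\Pr(\mathcal E)\ge N|\Lambda|\,\frac\omega2\,(1-3\lambda)\ge\frac\lambda8=\delta.$$
On $\mathcal E$, the field vanishes for $1\le t<s$, and $\xi_{s+u}=\psi_{u,U}$ for $0\le u<N$. Induction in (12) gives $x_{s+u}=\phi(u)U$ for $u\le N$. Since $s+N\le T$,
$$A_T\ge\frac{h^2}{4T}\sum_{u=1}^N(u/N)^{2q}\ge ch^2.$$
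The two choices of $h$ prove the two assertions. □

### B.5 Proof of Corollary 2.3

Theorem 2.1 gives the upper bound in (5). Theorem 2.2 with $\delta=1/48$ gives the lower bound for the last term. For the first two terms, we use one coordinate and the identity
$$x_{t+1}-x_1=-\alpha\sum_{s=1}^t(1-\beta^{t-s+1})g_s. \tag{15}$$

*Transient.* Take zero noise and $F(x)=\mu x^2/2$, with $\mu=\min\{L,1/(2\alpha T)\}$. Translate so that $x_1>0$ and $F(x_1)=\Delta$. Induction in (15) gives $x_1/2\le x_t\le x_1$ for $t\le T$. Hence $A_T\ge\mu\Delta/2$. This bound holds for every $K$.

*Variance.* Take $F(x)=Lx^2/2$, $x_1=0$ and iid symmetric errors $\pm\nu/2$. These satisfy (C) and (N). A unit error moves the iterate by $-\alpha k_j$ after $j+1$ steps, where
$$k_j=1-\beta^{j+1}-L\alpha\sum_{i<j}(1-\beta^{j-i})k_i.$$
Induction gives $(1-\beta^{j+1})(1-L\alpha j)\le k_j\le1$ while $L\alpha j\le1$.

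Put $n_0=\lfloor1/(2L\alpha)\rfloor$. For $n_0/2\le j\le n_0$, condition (2) gives $(j+1)(1-\beta)\ge2$, so $k_j\ge2/5$. By independence, $\mathbb E(Lx_t)^2\ge cL\alpha\nu^2$ for $t\ge n_0+2$. As $K\ge3$, these times make up at least half the run. This proves (5).

*Tuning.* The three lower bounds hold for every $\theta$. If $K<3$, the transient is bounded away from zero. Otherwise use
$$K^{-1}+K/T\ge2T^{-1/2},\qquad K^{-1}+T^{1-2a}K^{2d/p}\ge T^{-(2a-1)p/(p+2d)}.$$
Conversely, $K=T^r$ and $\beta=0$ attain order $T^{-r}$. When $\theta=0$ we have $r=1/2$, and the term with extra logarithms is $o(T^{-1/2})$ because $a>1$. Under (C), only the lower bound for the last term changes, by a factor of order $\log T$. □

## C REPEATED EXCURSIONS UNDER A FIXED LAW

*Proof of Theorem 3.1.* Part (i) follows from Theorem 2.1. For (ii), constants may depend on all the fixed parameters, but not on $N$.

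Use the field of Appendix B under (C), with $T=2N$ and $\delta=1/\log^2N$, and run it forever. Its scale satisfies $h\ge cN^\theta/\sqrt{\log N}$.

The characteristic polynomial of (12) is $(z-1)(z-\beta)+(1-\beta)z/N$. Its roots are $1-1/N+O(N^{-2})$ and $\beta+O(1/N)$. They stay separated, so for large $N$ the $j$th power of the companion matrix has norm at most $Ce^{-j/(2N)}$. Since the field is bounded by $Ch$, all iterates are bounded by $CNh$.

Divide time into windows of length $W=\lceil(2q+4)N\log N\rceil+3N$. Call a window *successful* if both of the following hold:

- One positive candidate launched in its penultimate block of $N$ steps has score above $z_1$.
- Every other candidate launched in the window has score at most $z_0$.

Successes are iid across windows. For large $N$, each has probability at least $(\lambda/4)(1-\lambda W/N)\ge\delta$.

In a successful window, the field vanishes for at least $W-3N$ steps before the launch time $s$. The homogeneous continuation $o_u$ of the state at time $s$ therefore satisfies
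$$\sup_{u\ge0}\|o_u\|\le ChN^{-q-1}.$$
For large $N$ this is below $\min_u\rho_u/2$, because $\rho_u\ge chN^{1-q}$. The iterate thus stays where the force is constant, and induction gives $x_{s+u}=\phi(u)U+o_u$ for $u\le N$.

Each successful window contributes at least $cNh^2$ to the sum of squared gradients. By the strong law,
$$\liminf_{T\to\infty}A_T\ge\frac{c\,\delta Nh^2}W\ge\frac{cN^{2\theta}}{\log^4N}\quad\text{almost surely}.$$
Since $\theta>0$, a large enough $N$ makes this exceed $M$. □

## D THE DIMENSION-FREE MINIMAX ORDER

### D.1 The chain function

Following Carmon et al. (2020), let $\Psi(s)=\exp\{1-(2s-1)^{-2}\}$ for $s>1/2$ and $\Psi(s)=0$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$. On $\mathbb R^k$, define the smooth function
$$f(y)=-\Psi(1)\Phi(y_1)+\sum_{i=2}^k\{\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\}.$$
We use the following published properties (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2):

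1. $f(0)-\inf f\le12k$.
2. $\nabla f$ is $152$-Lipschitz, and $\|\nabla f\|_\infty\le23$.
3. If $|y_k|<1$, some $j$ has $|y_j|\le1$ and $|\partial_jf(y)|\ge1$.

For $i\ge2$, the formula shows that $\partial_if=0$ when $|y_{i-1}|,|y_i|\le1/2$. Hence
$$|\partial_if(y)|\le46(|y_{i-1}|+|y_i|),\qquad i\ge2. \tag{16}$$

Put $r_0=230\sqrt k$, $s(x)=\sqrt{1+\|x\|^2/r_0^2}$ and $\Pi(x)=x/s(x)$. Then $\|\Pi\|\le r_0$. The Jacobian $s^{-1}(I-\Pi\Pi^\top/r_0^2)$ has norm at most one and is $C/r_0$-Lipschitz. For a $d\times k$ matrix $V$ with orthonormal columns $v_i$, let
$$F_V(x)=f(V^\top\Pi(x))+\|x\|^2/10.$$
As in Carmon et al. (2020),
$$|\langle v_k,\Pi(x)\rangle|<1\quad\Longrightarrow\quad\|\nabla F_V(x)\|\ge1/3. \tag{17}$$
Indeed, if $\|x\|\ge r_0$, the gradient norm is at least $r_0/5-23\sqrt k\ge1$. Otherwise $s(x)\le\sqrt2$. Taking $j$ from property 3 gives
$$|\langle v_j,\nabla F_V(x)\rangle|\ge\frac{1-23\sqrt k/r_0}{\sqrt2}-\frac{\sqrt2}5>\frac13.$$

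### D.2 Interpolating between two chains

Set $\vartheta_i=2^{i-k}\pi/2$. For $(y,z)\in\mathbb R^k\times\mathbb R^k$, define rotated coordinates
$$\tilde y_i=y_i\cos\vartheta_i+z_i\sin\vartheta_i,\qquad w_i=-y_i\sin\vartheta_i+z_i\cos\vartheta_i.$$
In particular, $w_k=-y_k$.

**Lemma D.1** (Smooth imitation). *There is a smooth function $P$ on $\mathbb R^{2k}$ such that $f(y)+P(y,z)=f(\tilde y)$ whenever $\|w\|\le\vartheta_1/8$. With an absolute constant $C$,*
$$|P|\le C(\vartheta_1+\|z\|)^2,\qquad\|\nabla P\|\le C(\vartheta_1+\|z\|),\qquad\|\nabla^2P\|\le C.$$

*Proof.* Put $r_i=(y_i^2+z_i^2)^{1/2}$ for $1\le i\le k$, and
$$\varrho^2=\vartheta_1^2+\sum_{i=1}^k\vartheta_i^2r_i^2,\qquad H=f(\tilde y)-f(y).$$
Take a smooth $\chi_1$ equal to one on $[0,1/64]$ and zero on $[1/16,\infty)$. Define $P=\chi_1(\|w\|^2/\varrho^2)H$. The stated identity holds because $\varrho\ge\vartheta_1$.

Since $\vartheta_i=2\vartheta_{i-1}$, inequality (16) and $|\partial_1f|\le23$ give
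$$\sum_i\vartheta_i^2|\partial_if(\tilde y)|^2\le C\varrho^2. \tag{18}$$
Also $|\tilde y_i-y_i|\le\vartheta_ir_i$, so $\|\tilde y-y\|\le\varrho$. The gradient of $H$ in the $i$th coordinate plane has norm at most
$$\vartheta_i|\partial_if(\tilde y)|+|\partial_if(\tilde y)-\partial_if(y)|.$$
Therefore $\|\nabla H\|\le C\varrho$, while $\|\nabla^2H\|\le304$.

The inverse rotation gives $|y_i-\tilde y_i|\le\vartheta_i(\vartheta_ir_i+|w_i|)$. Taylor's formula at $\tilde y$, Cauchy–Schwarz and (18) then give $|H|\le C\varrho(\varrho+\|w\|)$.

On the support of $P$ we have $\|w\|\le\varrho/4$. There the cutoff has gradient at most $C/\varrho$ and Hessian at most $C/\varrho^2$. The product rule yields
$$|P|\le C\varrho^2,\qquad\|\nabla P\|\le C\varrho,\qquad\|\nabla^2P\|\le C.$$

Finally, $\vartheta_i|y_i|\le\frac\pi2|y_i|\sin\vartheta_i\le\frac\pi2(|w_i|+|z_i|)$. On the same support,
$$\varrho\le\vartheta_1+\tfrac\pi2\|w\|+\pi\|z\|\le\vartheta_1+\tfrac\pi8\varrho+\pi\|z\|.$$
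Thus $\varrho\le C(\vartheta_1+\|z\|)$ there. □

### D.3 Proof of Theorem 4.1(i)

We work in normalized units and rescale at the end. Let $k$ be the least integer for which $\vartheta_1\le T^{-2a-1}$. Then $k\asymp\log T$ and $\vartheta_1\ge T^{-2a-1}/2$.

*The objective.* Given $V$, let $U$ be a uniform orthonormal $k$-frame orthogonal to $V$. Put
$$Q_U(x)=P(V^\top\Pi(x),U^\top\Pi(x)).$$
Both $F_V$ and $Q_U$ have $C$-Lipschitz gradients, because $\nabla f$ and $\nabla P$ are bounded by $Cr_0$ on the ball of radius $r_0$.

For fixed $x$,
$$\|U^\top\Pi(x)\|\le r_0,\qquad\mathbb E\|U^\top\Pi(x)\|^2\le\frac{kr_0^2}{d-k}. \tag{19}$$
So $\mathbb E\|U^\top\Pi(x)\|^p\le kr_0^p/(d-k)\le\vartheta_1^p$ when $d\ge T^C$. By Lemma D.1, uniformly in $x$,
$$\|\nabla Q_U(x)\|_p\le C\vartheta_1,\qquad\mathbb E|Q_U(x)|\le C\vartheta_1^2.$$
Define $F=F_V+\mathbb E_UQ_U$. For large $T$ we have $F(0)-\inf F\le13k$, and (17) holds for $F$ with $1/4$ in place of $1/3$.

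*The field.* We use a refresh process, as in Li & Wu (2026). At each time, with probability $T^{-2}$, replace the current frame by an independent copy of $U$. Call the resulting stationary causal process $U_t$, and set
$$\xi_t(x)=\nabla Q_{U_t}(x)-\mathbb E_U\nabla Q_U(x).$$
Resampling $\varepsilon_0$ affects time $j$ only if there is no refresh at times $1,\dots,j$. That event is independent of the earlier innovations and of the resampled one. Hence
$$\delta_p(j)\le C\vartheta_1e^{-j/(pT^2)}\le CT^{-1}(j+1)^{-a}. \tag{20}$$

*The algorithm's view.* Draw $V$ uniformly and put $U=U_1$. With probability at least $1-1/T$, we have $U_t=U$ for all $1\le t\le T$. The oracle then returns gradients of $F_V+Q_U$.

Apply the rotations of Appendix D.2 to the columns of $(V,U)$, obtaining $(\tilde V,W)$. This is again a uniform $2k$-frame. Run the algorithm, with the same seed, on exact gradients of $F_{\tilde V}$. Its points $\tilde x_t$ depend only on the seed and $\tilde V$. Given these, $W$ is a uniform frame orthogonal to $\tilde V$. The calculation in (19) and Markov's inequality give
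$$\Pr\Big\{\max_{t\le T+1}\|W^\top\Pi(\tilde x_t)\|\ge\vartheta_1/8\Big\}\le\frac{64(T+1)kr_0^2}{(d-k)\vartheta_1^2}\le\frac1T.$$

Outside the two exceptional events, Lemma D.1 gives $F_V+Q_U=F_{\tilde V}$ near every $\tilde x_t$. By induction, the actual run has $x_t=\tilde x_t$ for $t\le T+1$. Since $w_k=-y_k$, each of these points has $|\langle v_k,\Pi(x_t)\rangle|<1$. Therefore $\|\nabla F(x_t)\|\ge1/4$ for all $t\le T+1$. By averaging, some deterministic $V$ gives this conclusion with probability at least $1-2/T$.

*Scaling.* Let $C_0$ bound the Lipschitz constants of $\nabla F$ and $\xi_t$, and put $\ell^2=C_0\Delta/(13kL)$. Replace the objective and field by
$$\frac{L\ell^2}{C_0}F(x/\ell),\qquad\frac{L\ell}{C_0}\xi_t(x/\ell).$$
The Lipschitz constants are now at most $L$, and the gap is at most $\Delta$. Gradients are multiplied by $\sqrt{L\Delta/(13C_0k)}$. By (20), conditions (C) and (N) hold once $T\ge C\sqrt{L\Delta}/\nu$. Rescaling preserves the class of algorithms, so (7) follows. □

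### D.4 Proof of Theorem 4.1(ii)

We use the classical comparison with the noiseless trajectory $\bar x_t$ (Kushner & Yin, 2003). Let
$$\Sigma=\max_{j\le T}\Big\|\sum_{s=1}^j\xi_s(\bar x_s)\Big\|.$$
The points $\bar x_s$ are deterministic, so Lemma A.2 gives $\mathbb E\Sigma^2\le C\nu^2T$ in every dimension. Identity (15) and summation by parts give
$$\|x_{t+1}-\bar x_{t+1}\|\le\alpha\Sigma+2L\alpha\sum_{s=1}^t\|x_s-\bar x_s\|.$$
By Gronwall's inequality, $\max_{t\le T}\|x_t-\bar x_t\|\le\alpha\Sigma e^{2K}=\alpha\Sigma T^{1/4}$.

Lemma A.1 with zero errors and $n=1$ bounds the noiseless average squared gradient by $2\Delta/(\alpha T)$. Consequently
$$\mathbb EA_T\le\frac{4\Delta}{\alpha T}+2L^2\alpha^2T^{1/2}\,\mathbb E\Sigma^2.$$
Substituting $\alpha=\log T/(8LT)$ proves (8). □
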